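\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{defn}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Over-the-Air Federated Learning With Normalized Gradients: The Optimal Rate Under Arbitrary Heterogeneity Is $T^{-\Theta(1/\kappa)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (FL), a device that normalizes its gradient can transmit at full power in every round. The server then receives only a noisy weighted sum of unit vectors. We determine what can be learned from this signal when the local losses are smooth and strongly convex, with condition number at most $\kappa$, and are otherwise unrelated. Normalization erases the scale of each loss, so the natural goal is a Pareto optimal model, that is, a minimizer of some weighting of the losses. We prove that the optimal dimension-free number of rounds needed to come within $\varepsilon$ of such a model is $(1/\varepsilon)^{\Theta(\kappa)}$ as $\varepsilon\to0$. For $\kappa>11$ the exponent lies between $(\kappa-11)/8$ and $16\kappa+20$. The upper bound is attained by a new server rule. It leaves the devices unchanged and needs no similarity between their losses. The lower bound holds for every server rule. For finding an approximate zero of the aggregated signal in dimension $N\ge3$, the optimal exponent is $\Theta(\min\{N,\kappa\})$, even without noise. Unnormalized gradients need only $O(\kappa^3/\varepsilon^2)$ rounds under the same power limit, so the worst-case cost of normalization is exponential in the condition number.
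\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, normalized gradient, data heterogeneity, minimax round complexity
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), mobile devices train a common model by exchanging gradients with an edge server (ES). Over-the-air computation shortens this exchange. All devices transmit at once, and the wireless channel adds their signals. Because transmit power is limited, a gradient has to be scaled before it is sent. Dividing it by a worst-case bound on its norm wastes power whenever the gradient is small.

Fan, An, Zuo and Hu \cite{Fan} proposed to divide each local gradient by its own norm. For smooth losses they obtained convergence to a stationary point. For strongly convex losses they obtained linear convergence up to any prescribed tolerance. Their analysis assumes that every local gradient makes a uniformly acute angle with the global gradient at every model. In the strongly convex case this forces all devices to have the same minimizer (Remark \ref{r:bias}).

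Devices with different data usually have different minimizers. The received signal is then a weighted sum of conflicting directions, and it need not be the gradient of any function. This paper asks whether an ES can still learn a good model from that signal, and how many rounds the best possible ES needs.

\subsection{Related Works}
Power control for over-the-air FL with unnormalized gradients is studied in \cite{Cao}. Limits imposed by channel noise on over-the-air optimization are derived in \cite{Jha}. The obstacle found here is caused by the transmit rule and is present without noise.

Sums of normalized or clipped gradients also arise in private learning. The analyses in \cite{Chen,Das,Koloskova} treat the sum as a biased estimate of the global gradient. Their bounds contain a bias term unless a symmetry or similarity condition holds. For generalized linear models the clipped sum is the gradient of a modified convex loss, but this fails for other models \cite{Song}. Error feedback removes the bias \cite{Clip21,NormEC} by giving each device a memory and changing what it transmits. These works do not determine what is achievable from the normalized sum itself. In social choice this sum is known as normalized gradient addition \cite{Benjamin}, and its zeros as directional equilibria \cite{Chung}.

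For a general Lipschitz vector field, finding an approximate zero takes a number of evaluations exponential in the dimension \cite{HPV,ChenTeng}. Calibrated forecasting is one way to find such a point \cite{Kakade}. Our ES chooses its broadcasts by a vector version of kernel-based defensive forecasting \cite{Vovk}. The new step in the upper bound is a geometric inequality that replaces the dimension by $O(\kappa)$.

Our lower bound plants an arbitrary vector field in an aggregate of well-behaved agents. This follows the spirit of the Sonnenschein--Mantel--Debreu theorem \cite{Debreu} and its use against price adjustment in \cite{PY}. We also hide directions in high dimension, as in \cite{NY,SER}.

\subsection{Contributions and Outline}
\begin{itemize}
\item \textbf{Convergence under arbitrary heterogeneity:} For every condition number $\kappa$, we give an ES rule that finds an $\varepsilon$-Pareto optimal model in $(\kappa/\varepsilon)^{O(\kappa)}$ rounds at a fixed signal-to-noise ratio. The bound does not depend on the model dimension or the number of devices.
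\item \textbf{A lower bound for every ES rule:} No rule has a dimension-free guarantee better than $(1/\varepsilon)^{\Omega(\kappa)}$. This holds with $O(\kappa)$ devices and equal channel gains.
\item \textbf{The cost of an equilibrium in each dimension:} Finding an approximate zero of the aggregated signal takes $(1/\varepsilon)^{\Theta(\min\{N,\kappa\})}$ rounds, with or without noise.
\end{itemize}
Section \ref{s:model} sets up the problem. Section \ref{s:upper} gives the ES rule and its rate, Section \ref{s:lower} gives the lower bounds, and Section \ref{s:end} concludes. The proofs are in the appendices.

\section{System Model}\label{s:model}
There are $K$ devices and one ES. Device $k$ has a loss $F_k:\R^N\to\R$, and the training loss $F$ is a weighted average of the $F_k$.

\begin{assumption}[Smoothness and Strong Convexity]\label{a:1}
Each $F_k$ is $M_k$-strongly convex and has an $L_k$-Lipschitz gradient, where $0<M_k\le L_k\le\kappa M_k$.
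\end{assumption}
\begin{assumption}[Length Scale]\label{a:2}
The minimizer $w_k^*$ of each $F_k$ satisfies $\nm{w_k^*}\le D$.
\end{assumption}
The ES knows $\kappa$ and $D$. Since $\kappa$ is only an upper bound, we take $\kappa\ge11$ throughout. Round $t$ has three steps.
\begin{itemize}
\item Step 1 (Broadcast): The ES sends a model $w^{(t)}$ to all devices.
\item Step 2 (Local Update): Device $k$ computes $u_k(w^{(t)})$, where $u_k=\nabla F_k/\nm{\nabla F_k}$ and $0/0=0$.
\item Step 3 (Aggregation): The ES receives $\sum_k h_kb_ku_k(w^{(t)})+z^{(t)}$. Here $h_k>0$ is the channel coefficient, $b_k>0$ is the amplification factor, and $z^{(t)}\sim\mathcal N(0,\sigma^2I)$ is independent noise.
\end{itemize}
This is the uplink of \cite{Fan}. Put $c_k=h_kb_k/\sum_jh_jb_j$ and $\nu^2=N\sigma^2/(\sum_jh_jb_j)^2$. After scaling, the ES observes
\begin{equation}\label{e:obs}
y^{(t)}=V(w^{(t)})+\xi^{(t)},\qquad V(w)\triangleq\sum_{k}c_ku_k(w),\qquad \xi^{(t)}\sim\mathcal N(0,\nu^2I/N).
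\end{equation}
Thus $\nm{V}\le1$, and $1/\nu^2$ is the signal-to-noise ratio when all devices agree.

In \cite{Fan} the ES moves the model along $-y^{(t)}$. We allow any \emph{ES rule}: the broadcasts and the final output $\hat w$ may be arbitrary measurable, possibly randomized, functions of earlier observations. We count rounds and do not limit computation at the ES.

The \emph{Pareto set} is
\[
\mathcal P\triangleq\Big\{\arg\min_w\sum_k\lambda_kF_k(w):\ \lambda_k\ge0,\ \sum_k\lambda_k=1\Big\}.
\]
A model outside $\mathcal P$ can be improved for all devices at once. Multiplying the $F_k$ by positive constants leaves (\ref{e:obs}) unchanged, but moves the minimizer of $F$ over a dense subset of $\mathcal P$. So no ES rule can identify that minimizer, and we use the following goals.

\begin{defn}
A model $w$ is \emph{$\varepsilon$-Pareto optimal} if $\mathrm{dist}(w,\mathcal P)\le\varepsilon D$. It is an \emph{$\varepsilon$-equilibrium} if the convex hull of $\{V(w'):\nm{w'-w}\le\varepsilon D\}$ contains a vector of norm at most $\varepsilon$.
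\end{defn}
At an equilibrium the devices' directions balance, with weights $c_k$. The convex hull is needed because $V$ is discontinuous at each $w_k^*$.

\begin{remark}\label{r:bias}
Under Assumption \ref{a:1}, the angle condition \cite[Assumption 5]{Fan} makes $\mathcal P$ a single point. To see this, let $w^*$ minimize $F$ and suppose $g=\nabla F_k(w^*)\neq0$. The map $\nabla F$ is a homeomorphism, so there are points $w_s\to w^*$ with $\nabla F(w_s)=-sg$ as $s\downarrow0$. The angle between $\nabla F_k(w_s)$ and $\nabla F(w_s)$ then tends to $\pi$, which the condition forbids.
\end{remark}

We use two standard inequalities. If $f$ is $1$-strongly convex and $\kappa$-smooth, then \cite[Theorem 2.1.12]{Nesterov}
\begin{equation}\label{e:coco}
\ip{\nabla f(w)-\nabla f(w')}{w-w'}\ge\frac{\kappa\nm{w-w'}^2+\nm{\nabla f(w)-\nabla f(w')}^2}{\kappa+1}.
\end{equation}
For vectors $g\neq0$ and $g'$,
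\begin{equation}\label{e:unit}
\big\lVert g/\nm{g}-g'/\nm{g'}\big\rVert\le2\nm{g-g'}/\nm{g}.
\end{equation}
By (\ref{e:coco}), $\ip{u_k(w)}{w-w_k^*}\ge\nm{w-w_k^*}/\sqrt\kappa$. With $R\triangleq(1+\sqrt\kappa)D$, this gives
\begin{equation}\label{e:out}
\ip{u_k(w)}{w}\ge(\nm{w}-R)/\sqrt\kappa .
\end{equation}
In particular, $\mathcal P$ lies in the ball of radius $R$.

\section{Convergence Analysis}\label{s:upper}
In this section and its proofs we rescale lengths so that $R=1$, and we divide each $F_k$ by a constant so that $M_k=1$. Neither change affects the problem.

\subsection{The Proposed ES Rule}
Fix $S=2^J$ and the scales $\mathcal S=\{1,2,4,\dots,S\}$. Define the kernels
\[
\Gamma_s(w,w')=e^{-s\nm{w-w'}^2/2},\qquad \Gamma=\sum_{s\in\mathcal S}\Gamma_s ,
\]
and let $\Pi$ be the projection onto the unit ball.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item In round $t=1,\dots,T$, form
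\[
H_t(w)=\sum_{i<t}\Gamma(w,w^{(i)})\big(y^{(i)}+\ip{y^{(i)}}{w^{(i)}}\,w\big),
\]
and broadcast a solution $w^{(t)}$ of $w=\Pi(w-H_t(w))$.
\item Output a maximizer $\hat w$ of $w\mapsto\sum_{t\le T}\Gamma_S(w,w^{(t)})$.
\end{enumerate}
\medskip
A solution in the first step exists by Brouwer's theorem. Ties are broken lexicographically. The output is the point around which the broadcasts are most concentrated.

\subsection{Convergence Rate}
The first lemma says that $V$ averages to nearly zero in every Gaussian window, and so does its outward component.

\begin{lem}\label{l:cal}
Let $\beta\in(0,1)$ and $\varrho=2\sqrt{(J+1)(1+\nu^2)/(\beta T)}$. With probability at least $1-\beta$, for all $s\in\mathcal S$ and all $\nm{w}\le1$,
\begin{align}
\Big\lVert\frac1T\sum_t\Gamma_s(w,w^{(t)})V(w^{(t)})\Big\rVert&\le2\varrho,\label{e:cal1}\\
\frac1T\sum_t\Gamma_s(w,w^{(t)})\ip{V(w^{(t)})}{w^{(t)}-w}&\le3\varrho.\label{e:cal2}
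\end{align}
\end{lem}
\begin{IEEEproof}See Appendix \ref{p:cal}.\end{IEEEproof}

This is useful only if some narrow window holds many broadcasts. In general, halving the width of a window may divide its mass by $2^N$. The next lemma shows that a loss of more than $2^{O(\kappa)}$ forces every device's direction to point outward on average, which (\ref{e:cal2}) forbids.

\begin{lem}\label{l:key}
Let $f$ be $1$-strongly convex and $\kappa$-smooth on $\R^N$, and let $u=\nabla f/\nm{\nabla f}$. Let $\Delta$ be a finitely supported random vector such that
\begin{equation}\label{e:hyp}
\E e^{\ip{\theta}{\Delta}}\le e^{\nm{\theta}^2/2}\ \text{ for all }\theta\in\R^N,\qquad \E e^{-\nm{\Delta}^2/2}\le2^{-4(\kappa+1)}.
\end{equation}
Then
\[
\E\ip{u(\Delta)}{\Delta}\ge\frac{\kappa+1}{4\,(\kappa+1+\nm{\nabla f(0)})}.
\]
\end{lem}
\begin{IEEEproof}See Appendix \ref{p:key}.\end{IEEEproof}

The first condition in (\ref{e:hyp}) holds automatically in the heaviest window of each scale. Following these windows from coarse to fine gives the rate.

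\begin{thm}\label{t:upper}
Let $\varepsilon,\beta\in(0,1)$ and $d=\min\{N,8(\kappa+1)\}$. Let $S=2^J\ge4$ be the smallest power of two such that
\[
\delta\triangleq\sqrt{(d+4)(\ln S)/S}\le\varepsilon/(8\kappa^{3/2}).
\]
Suppose Assumptions \ref{a:1} and \ref{a:2} hold and
\begin{equation}\label{e:T}
T\ge25600\,(J+1)(1+\nu^2)S^{d+2}/\beta .
\end{equation}
Then, with probability at least $1-\beta$, the output of Algorithm 1 is both an $\varepsilon$-equilibrium and $\varepsilon$-Pareto optimal.
\end{thm}
\begin{IEEEproof}See Appendix \ref{p:upper}.\end{IEEEproof}

\begin{remark}
Here $S=O(\kappa^4\varepsilon^{-2}\ln(\kappa/\varepsilon))$. For fixed $\kappa,\nu,\beta$, the number of rounds is therefore $\varepsilon^{-(2d+4)-o(1)}$, uniformly in $K$ and $N$. The proof uses only that $\xi^{(t)}$ has conditional mean zero and conditional second moment at most $\nu^2$. So it also covers fading and device sampling that are i.i.d.\ over rounds with finite variance, with $c_k$ formed from the mean gains.
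\end{remark}

\section{Minimal Number of Rounds}\label{s:lower}
Fix an integer $m\ge2$ with $8m-5<\kappa$. Let $\mathcal I$ be the class of instances that satisfy Assumptions \ref{a:1} and \ref{a:2} and have $K=4m$ devices, equal gains, and common constants $M_k=M$ and $L_k=L$. The positive numbers $c$ and $\varepsilon_0$ below depend only on $m$ and $\kappa$.

\subsection{Case I: Finding an Equilibrium}
\begin{thm}\label{t:eq}
Let $N\ge m+1$, $\nu\ge0$ and $\varepsilon\le\varepsilon_0$. Suppose a $T$-round ES rule outputs an $\varepsilon$-equilibrium with probability at least $2/3$ on every instance of $\mathcal I$ in dimension $N$. Then $T\ge c\,\varepsilon^{-(m-1)}$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{p:eq}.\end{IEEEproof}

The reason is that normalization can give one device a slope of about $-\kappa/8$ along one axis, while its slopes along the other axes stay equal to $1$. Averaging over devices then cancels the curvature on a subspace of dimension about $\kappa/8$. On a small ball of that subspace, $V$ can be prescribed freely.

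\subsection{Case II: Finding Any Pareto Optimal Model}
The Pareto set is usually much larger than the set of equilibria, so this goal could be easier. In high dimension it obeys the same lower bound.

\begin{thm}\label{t:par}
Let $\varepsilon\le\varepsilon_0$ and $T<c\,\varepsilon^{-(m-1)}$. In each setting below, no $T$-round ES rule outputs an $\varepsilon$-Pareto optimal model with probability at least $2/3$ on every instance of $\mathcal I$ in dimension $N$.
\begin{itemize}
\item[(a)] $\nu>0$, the rule may be randomized, and $N\ge N_0(m,\kappa,\nu,\varepsilon)$.
\item[(b)] $\nu=0$, the rule is deterministic, and $N\ge T+2m+2$.
\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix \ref{p:par}.\end{IEEEproof}

Let $T^*(\varepsilon,\kappa,\nu)$ be the least $T$ with the following property: in every dimension, some $T$-round ES rule outputs an $\varepsilon$-Pareto optimal model with probability at least $2/3$ on all instances that satisfy Assumptions \ref{a:1} and \ref{a:2}.

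\begin{cor}[Main Result]\label{c:main}
For every $\kappa>11$ and $\nu>0$,
\[
\frac{\kappa-11}{8}\le\liminf_{\varepsilon\to0}\frac{\ln T^*(\varepsilon,\kappa,\nu)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\ln T^*(\varepsilon,\kappa,\nu)}{\ln(1/\varepsilon)}\le16\kappa+20 .
\]
For $\varepsilon$-equilibria in a fixed dimension $N\ge3$, with any $\nu\ge0$, both corresponding limits are $\Theta(\min\{N,\kappa\})$.
\end{cor}
\begin{IEEEproof}
The upper bounds follow from Theorem \ref{t:upper}. The largest $m$ with $8m-5<\kappa$ satisfies $m\ge2$ and $m-1\ge(\kappa-11)/8$. Use this $m$ in Theorem \ref{t:par}, and use $\min\{m,N-1\}$ in Theorem \ref{t:eq}.
\end{IEEEproof}

\begin{remark}
Consider the conservative scheme that normalization was meant to improve. On $\mathcal I$, let each device send $\nabla F_k/G$ with $G=L(R+D)$. This meets the same power limit on the ball of radius $R$. Projected stochastic gradient descent then has mean squared distance at most $4G^2(1+\nu^2)/(M^2T)$ from the minimizer of the average loss \cite[Lemma 1]{RSS}. It therefore needs $O(\kappa^3(1+\nu^2)/\varepsilon^2)$ rounds in every dimension. For $\kappa>27$ we may take $m\ge4$, and no ES rule fed with normalized gradients matches this worst-case rate.
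\end{remark}

\section{Conclusion}\label{s:end}
The over-the-air sum of normalized gradients suffices to find a Pareto optimal model for any smooth and strongly convex local losses. The best dimension-free error after $T$ rounds is $T^{-\Theta(1/\kappa)}$.

Three questions remain open. The constants in the two exponents of Corollary \ref{c:main} differ. Algorithm 1 solves a fixed-point problem in every round, and we do not claim an efficient implementation. Finally, Theorem \ref{t:par} needs the dimension to grow with $1/\varepsilon$, very quickly in part (a). It does not rule out guarantees for Pareto optimality that have a smaller exponent and depend on $N$.

\appendices

\section{Proof of Lemma \ref{l:cal}}\label{p:cal}
Each $\Gamma_s$ is positive definite, so $\Gamma_s(w,w')=\ip{\phi_s(w)}{\phi_s(w')}$ for unit vectors $\phi_s(w)$ in a Hilbert space. Put $\phi=\bigoplus_{s\in\mathcal S}\phi_s$ and
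\[
\psi(w,y)=\phi(w)\otimes(y,\ip{w}{y}),\qquad Z_t=\sum_{i\le t}\psi(w^{(i)},y^{(i)}).
\]
The map $\psi$ is linear in $y$, and $\nm{\psi(w,y)}^2\le2(J+1)\nm{y}^2$ for $\nm{w}\le1$. Also $\ip{Z_{t-1}}{\psi(w,y)}=\ip{H_t(w)}{y}$.

By the fixed-point equation, either $H_t(w^{(t)})=0$, or $\nm{w^{(t)}}=1$ and $H_t(w^{(t)})$ is a negative multiple of $w^{(t)}$. In both cases $\ip{H_t(w^{(t)})}{V(w^{(t)})}\le0$, by (\ref{e:out}). Expanding $\nm{Z_t}^2$ and summing over $t$ gives
\[
\E\nm{Z_T}^2\le2(J+1)(1+\nu^2)T .
\]
The martingale sum $Z'=\sum_t\psi(w^{(t)},\xi^{(t)})$ satisfies the same bound. By Markov's inequality, both norms are at most $\varrho T$ with probability at least $1-\beta$. On this event,
\[
\Big\lVert\sum_t\psi(w^{(t)},V(w^{(t)}))\Big\rVert=\nm{Z_T-Z'}\le2\varrho T .
\]
Inner products with $\phi_s(w)\otimes(e,0)$, for unit vectors $e$, give (\ref{e:cal1}). The inner product with $\phi_s(w)\otimes(-w,1)$, whose norm is at most $\sqrt2$, gives (\ref{e:cal2}).

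\section{Proof of Lemma \ref{l:key}}\label{p:key}
Write
\[
B=\kappa+1,\quad a=\nm{\nabla f(\Delta)},\quad a_0=\nm{\nabla f(0)},\quad X=\ip{u(\Delta)}{\Delta},\quad G=\ip{u(0)}{\Delta}.
\]
By (\ref{e:hyp}), for any fixed $\nm{e}\le1$ the variable $\ip{e}{\Delta}$ has mean zero, variance at most $1$, and each tail at level $x$ at most $e^{-x^2/2}$. In particular $\E X=\E(X-G)$.

\emph{Step 1: the lower tail of $X$.} Let $\Delta'$ be an independent copy of $\Delta$, with corresponding value $X'$. If $\Delta\ne\Delta'$, then
\[
\ip{\nabla f(\Delta)}{\Delta-\Delta'}+\ip{\nabla f(\Delta')}{\Delta'-\Delta}>0 .
\]
Hence $X\ge\ip{u(\Delta)}{\Delta'}$ or $X'\ge\ip{u(\Delta')}{\Delta}$. This also holds if $\Delta=\Delta'$. By independence, $\Pr(X<-x)^2\le2e^{-x^2/2}$ for $x\ge0$. So $Y=\max\{-X,|G|\}$ satisfies $\Pr(Y>x)\le4e^{-x^2/4}$. It follows that $\E Y^2\le16$ and $\E Y^4\le128$, and therefore
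\begin{equation}\label{e:Y}
\big(\E(2Y+Y^2/4)^2\big)^{1/2}\le11 .
\end{equation}

\emph{Step 2: pointwise bounds.} By (\ref{e:coco}), $aX-a_0G\ge\frac\kappa B\nm{\Delta}^2+\frac1B(a-a_0)^2$. We rearrange this in two ways:
\begin{align}
a(X-G)&\ge\tfrac\kappa B\nm{\Delta}^2+\tfrac1B(a-a_0)^2-(a-a_0)G,\label{e:i}\\
a_0(X-G)&\ge\tfrac1B(a-a_0)^2-(a-a_0)X\ge-BX^2/4.\label{e:ii}
\end{align}
Put $q=B/(B+a_0)$. If $X<G$, then $|X|\le Y$. In that case $G-X\le2Y$, and (\ref{e:ii}) gives $(a_0/B)(G-X)\le Y^2/4$. Adding these, we always have
\begin{equation}\label{e:loss}
X-G\ge-q\,(2Y+Y^2/4).
\end{equation}

Now suppose $\nm{\Delta}^2\ge4B$. Since $\kappa\ge11$, the first term on the right of (\ref{e:i}) is at least $3.5B$. There are two consequences.
\begin{itemize}
\item If $G^2<14$, then $a(X-G)\ge3.5B-BG^2/4>0$, so $X>G$.
\item If $|G|\le2$, put $x=|a-a_0|$. Then $a(X-G)\ge3.5B+x^2/B-2x\ge B+x$. Since $a\le a_0+x\le(B+x)/q$, we get $X-G\ge q$.
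\end{itemize}

\emph{Step 3: averaging.} By (\ref{e:hyp}) and $B\ge12$,
\[
\Pr(\nm{\Delta}^2<4B)\le(e^2/16)^B<10^{-4}.
\]
So, by Chebyshev's inequality, $X-G\ge q$ with probability at least $0.7499$. Also $X<G$ with probability at most $10^{-4}+2e^{-7}<0.002$. By (\ref{e:Y}), (\ref{e:loss}) and the Cauchy--Schwarz inequality,
\[
\E(X-G)\ge q\big(0.7499-11\sqrt{0.002}\big)\ge q/4 .
\]

\section{Proof of Theorem \ref{t:upper}}\label{p:upper}
Fix an outcome in the event of Lemma \ref{l:cal}. By (\ref{e:T}), $\varrho\le S^{-d/2-1}/80$. Define
\[
A(s)=\max_{w\in\R^N}\frac1T\sum_t\Gamma_s(w,w^{(t)}),
\]
and let $\bar w_s$ be a maximizer, with $\bar w_S=\hat w$. Let $W_s$ equal $w^{(t)}$ with probability $\Gamma_s(\bar w_s,w^{(t)})/(TA(s))$. Expectations in this appendix refer to this distribution. The first-order condition gives $\bar w_s=\E W_s$, so $\nm{\bar w_s}\le1$.

\emph{Step 1: the heaviest window keeps its mass.} We prove by induction that
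\begin{equation}\label{e:mass}
A(s)\ge\tfrac12s^{-d/2},\qquad s\in\mathcal S .
\end{equation}
Taking $w=0$ gives $A(1)\ge e^{-1/2}>1/2$. Suppose (\ref{e:mass}) holds at some $s<S$. It is enough to show $A(2s)\ge2^{-d/2}A(s)$.

If $d=N$, this always holds, because $\Gamma_s$ equals $2^{N/2}$ times the convolution of $\Gamma_{2s}$ with the law $\mathcal N(0,I/(2s))$.

Otherwise $d=8(\kappa+1)$. Suppose $A(2s)<2^{-d/2}A(s)$, and put $\Delta=\sqrt s\,(W_s-\bar w_s)$. The window centered at $\bar w_s+\theta/\sqrt s$ is no heavier than the one centered at $\bar w_s$. This says that $\E e^{\ip{\theta}{\Delta}-\nm{\theta}^2/2}\le1$. Using the window of scale $2s$ centered at $\bar w_s$, we also get
\[
\E e^{-\nm{\Delta}^2/2}\le A(2s)/A(s)<2^{-4(\kappa+1)}.
\]
So (\ref{e:hyp}) holds. Apply Lemma \ref{l:key} to $f(x)=sF_k(\bar w_s+x/\sqrt s)$, for which $\nm{\nabla f(0)}\le2\kappa\sqrt s$. For every $k$ it gives
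\[
\E\ip{u_k(W_s)}{W_s-\bar w_s}\ge\frac{1}{4\sqrt s\,(1+2\sqrt s)}\ge\frac1{12s}.
\]
Average over $k$ with weights $c_k$. The left side of (\ref{e:cal2}) at $w=\bar w_s$ is then at least $A(s)/(12s)\ge S^{-d/2-1}/24>3\varrho$. This contradiction proves (\ref{e:mass}).

\emph{Step 2: the output is an equilibrium.} By (\ref{e:cal1}) and (\ref{e:mass}), $\nm{\E V(W_S)}\le1/(20S)$. Moreover,
\[
\Pr(\nm{W_S-\hat w}>\delta)\le e^{-S\delta^2/2}/A(S)\le2/S^2 .
\]
Since $\nm{V}\le1$ and $S\ge4$,
\begin{equation}\label{e:gold}
\big\lVert\E[V(W_S)\mid\nm{W_S-\hat w}\le\delta]\big\rVert\le\frac{1/(20S)+2/S^2}{1-2/S^2}\le\frac1S\le\delta .
\end{equation}
In our units $D\ge1/(2\sqrt\kappa)$, so $4\kappa\delta\le\varepsilon D$. Hence $\hat w$ is an $\varepsilon$-equilibrium.

\emph{Step 3: the output is close to $\mathcal P$.} Let $g_k=\nabla F_k(\hat w)$. If some $g_k=0$, then $\hat w\in\mathcal P$. Otherwise put $\rho=\sum_kc_k/\nm{g_k}\ge1/(2\kappa)$ and $\lambda_k=c_k/(\rho\nm{g_k})$. By (\ref{e:unit}) and (\ref{e:gold}), $\nm{V(\hat w)}\le\delta+2\kappa\rho\delta$. Thus
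\[
\Big\lVert\sum_k\lambda_kg_k\Big\rVert=\nm{V(\hat w)}/\rho\le4\kappa\delta\le\varepsilon D .
\]
The function $\sum_k\lambda_kF_k$ is $1$-strongly convex, so its minimizer is within $\varepsilon D$ of $\hat w$.

\section{Proof of Theorem \ref{t:eq}}\label{p:eq}
Symbols introduced here are local to this appendix and the next. By scaling we take $D=2$. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $m$. The number $\gamma>0$ is sufficiently small in terms of $m$ and $\kappa$.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside radius $2$. Call a smooth map $p$ \emph{$(\alpha,\ell)$-small} if its $j$th derivative has norm at most $\alpha\ell^{1-j}$ for $j=0,1,2$. For such a map, the function
\begin{equation}\label{e:ext}
(x,z)\mapsto\chi(z/\ell)\ip{p(x)}{z}
\end{equation}
has gradient $(0,p(x))$ at $z=0$. By the product rule, its gradient is $O(\alpha\ell)$ and its Hessian is $O(\alpha)$ everywhere.

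\emph{Step 1: a hard vector field.} Let $Q\subset\mathbb Z^m$ be a cube with $n$ points per side. We take $n$ odd and center $Q$ at the origin. A \emph{discrete Brouwer function} is a map $f:Q\to\{0,\pm e_1,\dots,\pm e_m\}$ such that $p+f(p)\in Q$ for all $p$, and $\nm{f(p)-f(p')}_\infty\le1$ whenever $\nm{p-p'}_\infty\le1$. Every such map has a zero. We use the following theorem of Chen and Teng \cite{ChenTeng}.
\begin{quote}
For fixed $m\ge2$, every randomized algorithm that finds a zero of each discrete Brouwer function makes $\Omega(n^{m-1})$ evaluations in expectation on some input.
\end{quote}

Let $\pi(p)$ be the point of $Q$ nearest to $p$. Extend $f$ to $\mathbb Z^m\setminus Q$ by $f(p)=(\pi(p)-p)/\nm{\pi(p)-p}_1$. On the corners of a unit cell, no coordinate of $f$ takes both signs. For two corners in $Q$ this is the second condition on $f$. For one corner in $Q$ and one outside, it follows from $p+f(p)\in Q$. For two corners outside, it follows from the formula.

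Take a smooth $\varphi\ge0$, supported in $(-1,1)^m$, whose integer translates sum to $1$. Put
\[
\tilde f(x)=-\sum_{p\in\mathbb Z^m}\varphi(x-p)f(p).
\]
This field has three properties.
\begin{itemize}
\item[(i)] Its value and first two derivatives at $x$ are $O(1)$. They are determined by the values of $f$ at the $2^m$ corners of a cell containing $x$.
\item[(ii)] $\nm{\tilde f(x)}_1=1$ unless one of these corners is a zero of $f$.
\item[(iii)] $\ip{\tilde f(x)}{x}\ge\nm{x}/(3\sqrt m)$ if $\nm{x}\ge2\sqrt m\,n$. This holds because each corner $p$ then satisfies $\nm{p-\pi(p)-x}\le\nm{x}/2$.
\end{itemize}

\emph{Step 2: losses whose curvatures nearly cancel.} Write $w=(x,z)\in\R^m\times\R^{N-m}$, and let $e_0$ be the unit vector along $z_1$. Index the devices by $k=(i,s,s')\in\{1,\dots,m\}\times\{\pm1\}^2$. Define
\[
\bar u_k=\tfrac{\sqrt3}2\,s\,e_i+\tfrac12\,s'e_0,\qquad q_k=\tfrac12\,s\,e_i+\tfrac{\sqrt3}2\,s'e_0 .
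\]
Then $\sum_k\bar u_k=0$ and $(I-\bar u_k\bar u_k^T)q_k=-\frac14se_i+\frac{\sqrt3}4s'e_0$. Averaging over the signs gives
\begin{equation}\label{e:J}
\mathcal J(\theta)\triangleq\frac1K\sum_k(I-\bar u_k\bar u_k^T)(I+\theta q_kq_k^T)=\mathrm{diag}\Big(\frac{8m-6-\theta}{8m}I_m,\ \frac{6+3\theta}8,\ I_{N-m-1}\Big).
\end{equation}
Let $\theta_0=8m-6-8m\gamma$, so that $\mathcal J(\theta)\succeq\gamma I$ for $0\le\theta\le\theta_0$.

Choose a smooth function $\theta:[0,\infty)\to[0,\theta_0]$ that equals $\theta_0$ on some interval $[0,r_1]$ with $r_1>0$, vanishes on $[\gamma^2,\infty)$, and satisfies $|\rho\theta'(\rho)|+|\rho^2\theta''(\rho)|\le\gamma^2$. A sufficiently slow step in $\ln\rho$ has these properties. Put
\[
F_k^0(w)=\tfrac12\nm{w+\bar u_k}^2+\tfrac12\theta(\nm{w})\ip{q_k}{w}^2 ,
\]
and let $V^0$ be the field (\ref{e:obs}) of these losses. The Hessian of $F_k^0$ is $I+\theta q_kq_k^T+O(\gamma^2)$.

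For $\nm{w}\le\gamma^2$, expanding the normalization at $\bar u_k$ gives $V^0(w)=\mathcal J(\theta(\nm{w}))w+O(\gamma^2\nm{w})$. For $\nm{w}\ge\gamma^2$, the vector $V^0(w)$ is a subgradient of the convex function $K^{-1}\sum_k\nm{w+\bar u_k}$, so its radial component does not decrease along rays. Hence
\begin{equation}\label{e:rad}
\ip{V^0(w)}{w/\nm{w}}\ge\tfrac\gamma2\min\{\nm{w},\gamma^2\}\qquad\text{for all }w\ne0 .
\end{equation}

\emph{Step 3: planting the field.} At $z=0$ we can write $\nabla F_k^0=a_k(x)+s'\beta_k(x)e_0$. Here $a_k(x)\in\R^m$, $\beta_k(x)=\frac12+O(\gamma^2)$, and neither depends on $s'$. Suppose we add $ss'\tau_ie_0$ to this gradient, where $\tau\in\R^m$. The $e_0$-components of the normalized gradients still cancel in pairs, and the field becomes
\[
\Psi(x,\tau)=\frac1K\sum_k\frac{a_k(x)}{\sqrt{\nm{a_k(x)}^2+(\beta_k(x)+s\tau_i)^2}}\in\R^m .
\]
We have $\partial_\tau\Psi(0,0)=-\frac{\sqrt3}{4m}I$. By the implicit function theorem there is a smooth map $\tau(x,U)$, defined for $\nm{x}\le r_1$ and $\nm{U}\le\gamma$, such that
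\[
\Psi(x,\tau(x,U))=\Psi(x,0)+U,\qquad\tau(x,0)=0 .
\]
Its derivatives up to order three are $O(1)$, because on the ball of radius $r_1$ the losses are quadratics with $O(1)$ coefficients.

Set $r=r_1/7$ and $\eta=r/(2\sqrt m\,n)$, and define
\[
U_1(x)=-\chi(x/r)\Psi(x,0),\qquad U_2(x)=\gamma\eta\,\chi(x/(2r))\,\tilde f(x/\eta).
\]
By (\ref{e:J}), $\Psi(\cdot,0)$ has value $0$ and derivative $\gamma I$ at the origin. So $U_1$ is $(C\gamma,r)$-small. By (i), $U_2$ is $(C\gamma,\eta)$-small. Put
\[
p_1(x)=\tau(x,U_1(x)),\qquad p_2(x)=\tau(x,U_1(x)+U_2(x))-p_1(x),
\]
extended by zero for $\nm{x}\ge4r$. We have $p_2=\big(\int_0^1\partial_U\tau(x,U_1+\lambda U_2)\,d\lambda\big)U_2$, and a similar formula for $p_1$. The product rule then shows that $p_1$ is $(C\gamma,r)$-small and $p_2$ is $(C\gamma,\eta)$-small. The hard losses are
\begin{equation}\label{e:hard}
F_k(x,z)=F_k^0(x,z)+ss'z_1\big(\chi(z/r)\,p_{1,i}(x)+\chi(z/\eta)\,p_{2,i}(x)\big).
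\end{equation}

The added terms have the form (\ref{e:ext}) and vanish for $\nm{w}\ge5r$. So all Hessians have spectrum in $[1-C\gamma,\,8m-5+C\gamma]$, and the minimizers are the points $-\bar u_k$. For small $\gamma$ the instance belongs to $\mathcal I$. On $z=0$ its field is
\[
V(x,0)=(1-\chi(x/r))V^0(x,0)+U_2(x).
\]
For $\nm{x}\le r$ this equals $\gamma\eta\tilde f(x/\eta)$. For $\nm{x}\ge r$ its radial component is at least $\gamma\eta/(3\sqrt m)$, by (iii) and (\ref{e:rad}). Together with (ii), this shows that
\begin{equation}\label{e:decode}
\nm{V(x,0)}<\frac{\gamma\eta}{3\sqrt m}\ \Longrightarrow\ \text{a corner of the cell containing }x/\eta\text{ is a zero of }f .
\end{equation}

\emph{Step 4: an equilibrium reveals a zero.} Let $\hat w=(\hat x,\hat z)$ be an $\varepsilon$-equilibrium, with $\varepsilon$ small in terms of $\gamma$ and $r$. If $\nm{\hat w}\ge6r$, then (\ref{e:rad}) gives $\ip{V(w')}{\hat w/\nm{\hat w}}\ge\gamma r>\varepsilon$ for all $w'$ within $2\varepsilon$ of $\hat w$. This is impossible, so $\nm{\hat w}<6r$.

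On the ball of radius $7r$, the Jacobian of $V$ is $\mathcal J(\theta_0)+O(\gamma)$. So $V$ is $C$-Lipschitz there, and $\nm{V(\hat w)}\le C\varepsilon$. The $z$-component of $V$ vanishes at $z=0$, and the $z$-block of the Jacobian has symmetric part at least $I/2$. Hence $\nm{\hat z}\le2\nm{V(\hat w)}$, and so $\nm{V(\hat x,0)}\le C\varepsilon$.

Take the largest odd $n$ with $C\varepsilon<\gamma\eta/(3\sqrt m)$. Since $\gamma$ and $r$ depend only on $m$ and $\kappa$, this $n$ is of order $1/\varepsilon$. By (i) and (\ref{e:hard}), one round can be simulated with $2^m$ evaluations of $f$. By (\ref{e:decode}), a successful $T$-round rule therefore finds and verifies a zero of $f$ with $2^m(T+1)$ evaluations, with probability at least $1/2$. Repeating until success costs at most $2^{m+1}(T+1)$ evaluations in expectation. The theorem of Chen and Teng now gives $T\ge c\,\varepsilon^{-(m-1)}$.

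\section{Proof of Theorem \ref{t:par}}\label{p:par}
We move the Pareto set into directions that the ES cannot detect, except near the zeros of the planted field. Start from the losses (\ref{e:hard}) in dimension $m+1$, so that $z\in\R$, and keep the name $V$ for their field. Constants $C$ may now depend on $m$ and $\kappa$, and hence on $\gamma$ and $r$. They do not depend on $n$, $f$ or $N$.

\emph{Step 1: the losses.} Write
\[
w=(x,z,\zeta,v)\in\R^m\times\R\times\R^m\times\R^{N-2m-1}.
\]
Call $\omega=(z,\zeta)$ the \emph{hidden part}, and call $\{\omega=0\}$ the \emph{visible subspace}. On that subspace, the function $F_k(x,z)+\frac12\nm{\zeta}^2+\frac12\nm{v}^2$ has gradient $(a_k,s'\tilde\beta_k,0,v)$, where $\tilde\beta_k=\beta_k+s(p_{1,i}+p_{2,i})\ge1/3$. For a small $\alpha>0$, define the following functions of $(x,v)$:
\begin{gather*}
n_k=\sqrt{\nm{a_k}^2+\tilde\beta_k^2+\nm{v}^2},\qquad \Phi=\frac1K\sum_k\frac{a_k}{n_k},\\
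d_k=\alpha\,\chi\big((x,v)/(R+1)\big)\,(a_k-n_k\Phi),\qquad
P_k=\Big(s'\sqrt{\tilde\beta_k^2-\nm{d_k}^2}-s'\tilde\beta_k,\ d_k\Big).
\end{gather*}
Note that $\Phi(x,0)=V(x,0)$. Let $P_k^0$ be the same expression with $p_2$ replaced by $0$.

The map $P_k/\alpha$ is a smooth function of $x$, $\nm{v}^2$ and $p_1(x)+p_2(x)$, and it vanishes outside a fixed ball in $(x,v)$. The derivatives of this function up to order three are bounded uniformly for small $\alpha$. As in Step 3 of Appendix \ref{p:eq}, it follows that $P_k^0$ is $(C\alpha,1)$-small and $P_k-P_k^0$ is $(C\alpha,\eta)$-small. Put
\[
\tilde F_k=F_k(x,z)+\tfrac12\nm{\zeta}^2+\tfrac12\nm{v}^2+\chi(\omega)\ip{P_k^0}{\omega}+\chi(\omega/\eta)\ip{P_k-P_k^0}{\omega}.
\]
The last two terms have the form (\ref{e:ext}). Fix $\alpha$ so small that the condition number stays below $\kappa$ and the minimizers stay in the ball of radius $2$. The new instance belongs to $\mathcal I$. Its field $\tilde V$ can still be evaluated with $2^m$ values of $f$.

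On the visible subspace,
\begin{equation}\label{e:vis}
\nabla\tilde F_k=\Big(a_k,\ s'\sqrt{\tilde\beta_k^2-\nm{d_k}^2},\ d_k,\ v\Big),\qquad\nm{\nabla\tilde F_k}=n_k .
\end{equation}
The $z$-components cancel in pairs after normalization, and $\sum_kd_k/n_k=0$. So $\tilde V$ has no hidden part on the visible subspace.

\emph{Step 2: a nearly visible Pareto optimal model reveals a zero.} Let $\hat w$ be $\varepsilon$-Pareto optimal, with hidden part of norm at most $\varepsilon$. Let $(\hat x,0,0,\hat v)$ be its projection on the visible subspace. This point is within $3\varepsilon$ of $\mathcal P$. So the cutoff in $d_k$ equals $1$ there, and $\nm{\sum_k\lambda_k\nabla\tilde F_k}\le C\varepsilon$ there for some probability vector $\lambda$. The $x$-, $\zeta$- and $v$-components of (\ref{e:vis}) give
\[
\Big\lVert\sum_k\lambda_ka_k\Big\rVert\le C\varepsilon,\qquad
\alpha\Big\lVert\sum_k\lambda_ka_k-\Phi\sum_k\lambda_kn_k\Big\rVert\le C\varepsilon,\qquad\nm{\hat v}\le C\varepsilon .
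\]
Since $n_k\ge1/3$, we get $\nm{\Phi(\hat x,\hat v)}\le C\varepsilon$, and hence $\nm{V(\hat x,0)}\le C\varepsilon$. Choose $n$ of order $1/\varepsilon$ as before. Then (\ref{e:decode}) yields a zero of $f$.

\emph{Step 3: the ES cannot find the hidden part.} Rotate the last $N-m$ coordinates $\bar v=(\omega,v)$ of the instance by an orthogonal matrix $O$. Define the reference field
\[
V_{\rm ref}(x,\bar v)=\frac1K\sum_k\frac{(a_k(x),\ \bar v)}{\sqrt{\nm{a_k(x)}^2+\tilde\beta_k(x)^2+\nm{\bar v}^2}} .
\]
It does not depend on $O$, and it equals $\tilde V$ on the visible subspace. Use (\ref{e:unit}) and $n_k\ge\nm{v}$ to compare each field at $w$ with its value at the visible projection of $w$. This gives
\begin{equation}\label{e:leak}
\nm{\tilde V(w)-V_{\rm ref}(w)}\le C\min\{1,\nm{\omega}/\nm{v}\}\le C_1\,\iota(w),
\end{equation}
where $\iota(w)=\nm{\omega}/\nm{\bar v}$, and $\iota(w)=0$ if $\bar v=0$.

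For (b), run the rule against $V_{\rm ref}$. Since $N-m\ge(T+1)+(m+1)$, some $O$ puts all $T$ broadcasts and the output in the visible subspace. The rule behaves in the same way on that instance. If it always succeeds, Step 2 finds a zero of every $f$ with $2^m(T+1)$ evaluations. This forces $T\ge c\,\varepsilon^{-(m-1)}$.

For (a), draw $O$ uniformly at random. Let $\mathbb P$ be the joint law of $O$ and the run. Let $\mathbb Q$ be the law obtained when $\tilde V$ is replaced by $V_{\rm ref}$. Write $w^{(T+1)}=\hat w$ and $\iota_t=\iota(w^{(t)})$. Under $\mathbb Q$ the run is independent of $O$, so
\[
\E_{\mathbb Q}[N\iota_t^2]\le\frac{N(m+1)}{N-m}\le2(m+1).
\]
Given numbers $\ell_1,\ell_2,\dots$, let $\mathcal A_t$ be the event that $N\iota_j^2\le\ell_j$ for all $j<t$. Let $\Lambda_t$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the first $t-1$ observations. A mean shift $e$ in $\mathcal N(0,\nu^2I/N)$ has a likelihood ratio with second moment $\exp(N\nm{e}^2/\nu^2)$. By (\ref{e:leak}) and successive conditioning,
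\[
\E_{\mathbb Q}[\Lambda_t^2\,1_{\mathcal A_t}]\le\exp\Big(C_1^2\nu^{-2}\sum_{j<t}\ell_j\Big).
\]
The Cauchy--Schwarz and Markov inequalities now give
\[
\mathbb P(\mathcal A_t\setminus\mathcal A_{t+1})^2\le\frac{2(m+1)}{\ell_t}\exp\Big(C_1^2\nu^{-2}\sum_{j<t}\ell_j\Big).
\]
Choose $\ell_1,\dots,\ell_{T+1}$ in turn so that each $\mathbb P(\mathcal A_t\setminus\mathcal A_{t+1})$ is at most $1/(6(T+1))$. These choices do not depend on $N$, on $f$ or on the rule. Thus $\iota(\hat w)^2\le\ell_{T+1}/N$ with probability at least $5/6$.

An $\varepsilon$-Pareto optimal output has norm at most $R+1$. So for large $N$, a rule that succeeds with probability $2/3$ meets both hypotheses of Step 2 with probability at least $1/2$. A query algorithm can draw $O$ and the noise itself and simulate this rule. As at the end of Appendix \ref{p:eq}, this forces $T\ge c\,\varepsilon^{-(m-1)}$.

\end{document}
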